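# Optimal Subspace Search for Kernel Functional Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Optimisation (KFO) selects a kernel by searching $S$ affine subspaces of dimension $d$, with $T$ noisy evaluations in each. For an objective of effective dimension $m>d$, its regret bound is $O(S^{-2/(m-d)})$ plus the error of one inner-loop. We determine the best rate attainable with this budget under the Squared Exponential (SE) model used by KFO. The minimax regret is
$$\exp\Big(-\big(\tfrac12+o(1)\big)\min\{\alpha\log\alpha,\ \log (ST)\}\Big),$$
where $\alpha\asymp S^{1/(m-d)}$ is the least degree of a hypersurface containing $S$ general $d$-dimensional affine subspaces of $\mathbb R^m$. Our algorithm knows neither the effective subspace nor its dimension, and it can be confined to positive semidefinite kernels. The lower bound holds for all randomised adaptive algorithms. For line searches, we obtain the number of searches needed for a given accuracy, including the leading constant.

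## 1 Introduction

The performance of a kernel machine depends on its kernel, and testing a candidate is expensive. Anjanapura Venkatesh et al. (2021) treat kernel selection as Bayesian optimisation over a hyper-Reproducing Kernel Hilbert Space (hyper-RKHS; Ong et al., 2003). Their method, KFO, repeatedly optimises over a random $d$-dimensional subspace through the best kernel found so far. Writing $m$ for their effective dimension $d'$, their main theorem (Theorem 2) bounds the regret for $d<m$, with probability $1-\delta$, by
$$O\Big(\big(S^{-1}\log(1/\delta)\big)^{2/(m-d)}+\epsilon_{d,\delta}\Big).\tag{1}$$
Here $\epsilon_{d,\delta}$ is the inner-loop error, which they bound by $T^{-1/2+o(1)}$ for the SE kernel.

Eq. (1) descends from LineBO (Kirschner et al., 2019) and its functional extension (Shilton et al., 2020). To our knowledge, it is the best published global rate in $S$ for this setting. A single random embedding requires $d\ge m$ (Wang et al., 2016), and repeated embeddings give polynomial rates for Lipschitz objectives (Cartis et al., 2021). Gupta et al. (2026) prove a geometric rate in terms of an objective-dependent gap, but leave lower bounds on that gap open.

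For SE objectives on a known finite-dimensional domain, $N$ noisy point queries give regret $N^{-1/2}$ up to logarithms (Scarlett et al., 2017; Vakili et al., 2021; Iwazaki, 2026). Xu et al. (2024) give noiseless lower bounds for deterministic algorithms. These results do not determine how many subspaces are needed.

Our contributions are: **(i)** an algorithm that replaces the two terms of Eq. (1) by $\exp(-\Theta(S^{1/(m-d)}\log S))$ and $(ST)^{-1/2+o(1)}$; **(ii)** a lower bound that matches it, including the constant in the exponent; and **(iii)** a proof that the outer-loop of KFO cannot beat $S^{-2/(m-d)}$ on the same class, even with an exact inner-loop.

## 2 Background

**Notations.** We fix $1\le d<m$ and write $c=m-d$ and $N=ST$. A *flat* is an affine subspace of dimension at most $d$. The space of real polynomials of degree at most $n$ in $r$ variables is $\mathcal P_n^r$, and $\|p\|$ is the Euclidean norm of the coefficients of $p$. Limits are taken as $S\to\infty$, uniformly in $T\ge1$. Constants $C$ may change between occurrences. They may depend on the fixed problem data, but not on $S$, $T$, a polynomial degree or the particular objective $g$.

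### 2.1 Kernel Functionals and Subspace Search

Let $\mathcal H$ be a separable Hilbert space, such as a hyper-RKHS or its grid approximation. The feasible set $\mathcal C\subset\mathcal H$ is closed, convex and bounded. Examples are a ball and the set of positive semidefinite kernels in a ball. The objective is
$$f(K)=g(PK),$$
where $P:\mathcal H\to\mathbb R^m$ gives orthonormal coordinates on the unknown effective subspace. We assume that the compact convex set $\Omega=P\mathcal C$ has non-empty interior.

An *$(S,T)$-algorithm* chooses $S$ flats in turn, with repetition allowed. On each it evaluates $f$ at up to $T$ points of $\mathcal C$, with independent $\mathcal N(0,\sigma^2)$ noise for a fixed $\sigma>0$. All choices may be adaptive and randomised. It returns $\hat K\in\mathcal C$ and incurs the regret $R=\max_{\mathcal C}f-f(\hat K)$.

We can sample from a distribution $\pi$ with support $\mathcal C$. A non-degenerate Gaussian draw, such as a draw from the grid hyper-GP of KFO, has such a distribution after nearest-point projection onto $\mathcal C$.

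If $\mathcal C$ is finite-dimensional, put $\Omega_0=\Omega$. Otherwise fix any compact $\Omega_0\subset\operatorname{int}\Omega$ with non-empty interior. We call $g$ *admissible* if its maximum over $\Omega$ is attained in $\Omega_0$. This takes the place of the first-order condition used to prove Eq. (1). It is no restriction when kernels are represented on a grid.

### 2.2 The Squared Exponential Model

Let $k_{\rm SE}(x,y)=e^{-\|x-y\|^2/2\Upsilon^2}$ and $w(x)=k_{\rm SE}(x,0)$. Consider
$$g(x)=w(x)\sum_{\beta\in\mathbb N^m}g_\beta\frac{x^\beta}{\Upsilon^{|\beta|}\sqrt{\beta!}}.$$
The RKHS of $k_{\rm SE}$ consists of these series with $\|g\|_{\rm SE}^2=\sum g_\beta^2<\infty$ (Steinwart et al., 2006). Independent standard normal coefficients give a Gaussian process (GP) draw $g\sim\mathcal{GP}(0,k_{\rm SE})$. In particular,
$$\|wh\|_{\rm SE}\le C^n\sqrt{n!}\,\|h\|\qquad(h\in\mathcal P_n^m).\tag{2}$$
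Put $X^2=\sum 2^{-|\beta|}g_\beta^2$. By Cauchy–Schwarz, $g$ is entire when $X<\infty$, and
$$|g(z)|\le Xe^{a\|z\|^2}\quad(z\in\mathbb C^m),\qquad a=3/(2\Upsilon^2).\tag{3}$$
We always have $X\le\|g\|_{\rm SE}$. For a GP draw, $\mathbb EX^2=2^m$, and Gaussian concentration gives $\mathbb P(X>2^{m/2}+t)\le e^{-t^2/2}$.

For fixed $B>0$, let $\mathcal F$ be the class of admissible $g$ with $\|g\|_{\rm SE}\le B$.

## 3 Framework

### 3.1 The Vanishing Degree

**Definition 1.** Let $\alpha_r(s)$ be the least $n$ such that every union of $s$ flats in $\mathbb R^r$ lies in the zero set of a non-zero element of $\mathcal P_n^r$. For $r\le d$ it is infinite. Write
$$\alpha=\alpha_m(S),\qquad \rho=\rho(S,T)=\tfrac12\min\{\alpha\log\alpha,\ \log N\}.$$

**Proposition 1.** *Let $r>d$ and $j=r-d$. Then $\alpha_r$ is non-decreasing and subadditive, and $\alpha_r(s)>n$ whenever $s\ge\binom{n+j}{j}$. Moreover,*
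$$(j!\,s)^{1/j}-j<\alpha_r(s)\le\big\lceil(r!\,s/d!)^{1/j}\big\rceil .$$
*If $j=1$, then $\alpha_r(s)=s$. If $d=1$ and $r\ge3$, then $\alpha_r(s)\sim(r!\,s)^{1/(r-1)}$.*

We parametrise $s$ flats in $\mathbb R^r$ by $\omega=(\omega_{ij})\in(\mathbb R^r)^{s(d+1)}$, through
$$x_i(t)=\omega_{i0}+\sum_{j=1}^dt_j\omega_{ij}.$$
Restriction to these flats is the linear map
$$E(\omega):\mathcal P_n^r\to(\mathcal P_n^d)^s,\qquad p\mapsto(p\circ x_i)_{i\le s}.$$
In the monomial bases, its entries are integer polynomials in $\omega$ of degree at most $n$. We have $n<\alpha_r(s)$ exactly when $E(\omega)$ is injective for some, and hence almost every, $\omega$. So $\alpha_r$ can be found by rank computations.

### 3.2 The Algorithm

Algorithm 1 spends a vanishing share of the budget on finding a few kernels that account for the variation of $f$. It then searches independent random flats among their convex combinations and fits one polynomial to these data. To *measure* a set of nodes on a flat means to divide the allotted evaluations equally among them and record the averages.

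---

**Algorithm 1** Random-Flat Kernel Optimisation

**Input:** $S,T,d,\mathcal C,\pi$. Set $D=\lceil\log\log S\rceil$, $\eta=1/\log D$, $S_2=S-\lfloor S/D\rfloor$, $n_1=\max\{n:n^n\le N\}$ and $\tau=n_1^{-n_1/2}e^{n_1\sqrt{\log n_1}}$.

1. Draw $K_0,\dots,K_D$ independently from $\pi$. Put $K(\lambda)=K_0+\sum_{i=1}^D\lambda_i(K_i-K_0)$ and $F(\lambda)=f(K(\lambda))$.
2. Draw $\xi_1,\dots,\xi_D$ independently and uniformly from $Q_D=[0,1/(2D)]^D$.
3. For each $i,j\le D$, use $\lfloor S/D^3\rfloor$ searches to measure $F(\xi_j+t\mathbf e_i)$ at $t\in\{0,\frac1{2n_1},\dots,\frac12\}$. Let $\hat\Gamma_{ji}$ be the derivative at $0$ of the interpolating polynomial.
4. Let the rows of $V\in\mathbb R^{r\times D}$ be the right singular vectors of $\hat\Gamma$ with singular value above $\tau$. If $r=0$, return $K_0$.
5. Choose $r$ columns $J$ maximising $|\det V_J|$. Put $W=V_J^{-1}V$ and $\nu=r(d+1)$. Let $\iota:\mathbb R^r\to\mathbb R^D$ insert a vector into the coordinates $J$.
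6. Put $n=\min\{n_1,\alpha_r(S_2)-1\}$, and let $s$ be least with $\alpha_r(s)>n$. Draw $\omega$ with independent entries uniform on $[0,1]$.
7. For each $i\le s$, use $\lfloor S_2/s\rfloor$ searches to measure $x\mapsto F(\iota x/\nu)$ at the nodes $x_i(t)$, $t\in\{0,\frac1n,\dots,1\}^d$.
8. Fit $\hat p\in\mathcal P^r_{n'}$ to these averages by least squares, where $n'=\lfloor(1-\eta)n\rfloor$.
9. Return $K(\hat\lambda)$, where $\hat\lambda$ maximises $\hat F(\lambda)=\hat p(\nu W\lambda)$ over $\Lambda=\{\lambda\in[-D,D]^D:K(\lambda)\in\mathcal C\}$.

---

If a step cannot be carried out, the algorithm returns $K_0$. It uses at most $S$ searches. Every queried $\lambda$ has non-negative entries with sum at most one, so every queried kernel lies in $\mathcal C$.

Steps 2–5 combine three known ideas: estimating a subspace from sampled gradients (Fornasier et al., 2012; Cartis et al., 2024), using analytic extrapolation to avoid conditioning assumptions (Zaitseva et al., 2021), and selecting a submatrix of maximal volume (Goreinov and Tyrtyshnikov, 2001).

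## 4 Theoretical Analysis

All proofs are given in the Appendix.

### 4.1 Stability of Random Flats

Below the vanishing degree, restriction to general flats is injective. We first show that it is also stable, provided the degree is lowered slightly.

**Proposition 2.** *Let $1\le n<\alpha_r(s)$, $s\le(n+1)^r$ and $0<\eta<1$. Let $\omega$ have independent entries uniform on $[0,1]$. With probability at least $1-\eta$, every $p\in\mathcal P^r_{\lfloor(1-\eta)n\rfloor}$ satisfies*
$$\|p\|\le \exp\big(Cn/\eta^{r+1}\big)\max_{i\le s}\ \max_{t\in\{0,1/n,\dots,1\}^d}|p(x_i(t))|,$$
*where $C$ depends only on $r$ and $d$.*

### 4.2 Convergence of the Algorithm

**Theorem 1.** *There is a sequence $\varepsilon_S\to0$ such that, for every $T\ge1$ and every admissible $g$ with $X\le\rho$, Algorithm 1 satisfies*
$$R\le e^{-(1-\varepsilon_S)\rho}$$
*with probability at least $1-\varepsilon_S$.*

Since $\rho\to\infty$, the condition $X\le\rho$ holds on all of $\mathcal F$ for large $S$. For a GP draw it holds with probability tending to one.

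### 4.3 Lower Bounds

**Theorem 2.** *Fix $\delta\in(0,1)$. There is a constant $C$ such that the following holds for all large $S$ and all $T$. For every $(S,T)$-algorithm, even one that knows $P$, some $g\in\mathcal F$ gives*
$$R\ge\max\Big\{e^{-\frac12\alpha\log\alpha-C\alpha},\ C^{-1}N^{-1/2}\Big\}$$
*with probability greater than $\delta$. The first term remains a lower bound if each search reveals $f$ exactly on the whole flat.*

Call a method *greedy* if it starts from a fixed incumbent and repeats the following step. It chooses a flat through the incumbent, using only randomness and the earlier maximisers and maximum values. It then moves to an exact maximiser on the feasible part of that flat, staying put in a tie. Its output is the final incumbent. KFO with an exact inner-loop is greedy.

**Proposition 3.** *For every greedy method and all large $S$, some $g\in\mathcal F$ gives $R\ge C^{-1}S^{-2/c}$ with probability at least $1/2$.*

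Thus the gain over Eq. (1) on $\mathcal F$ requires a change of algorithm.

### 4.4 Overall Convergence

Let $R^*_\delta(S,T)$ be the infimum of all $\epsilon$ for which some $(S,T)$-algorithm has $\mathbb P(R>\epsilon)\le\delta$ throughout $\mathcal F$. Theorems 1 and 2 give our main result.

**Corollary 1.** *For every fixed $\delta\in(0,1)$, uniformly in $T\ge1$,*
$$\log\frac1{R^*_\delta(S,T)}=\big(\tfrac12+o(1)\big)\min\{\alpha\log\alpha,\ \log(ST)\}.$$

With $T$ unrestricted, the smallest budget that reaches regret $\epsilon\to0$ therefore has $\alpha\sim2\log(1/\epsilon)/\log\log(1/\epsilon)$. By Proposition 1, this is $\Theta((\log(1/\epsilon)/\log\log(1/\epsilon))^{c})$ subspaces, against $O(\epsilon^{-c/2})$ from Eq. (1). For line searches and $m\ge3$, the optimal number is
$$S=\frac{1+o(1)}{m!}\left(\frac{2\log(1/\epsilon)}{\log\log(1/\epsilon)}\right)^{m-1}.$$
In terms of evaluations, the best division of the budget in Eq. (1) gives $N^{-2/(c+4)+o(1)}$. Theorem 1 gives $N^{-1/2+o(1)}$ for every effective dimension.

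To boost the confidence, run $k$ independent copies of Algorithm 1 with $S'=\lfloor S/2k\rfloor$ searches each. Evaluate each output $S'T$ times and return the one with the best average.

**Corollary 2.** *(i) Let $g\in\mathcal F$ and $k=\lceil\log(2/\delta)\rceil$. If $S'$ exceeds a constant independent of $\delta$, then with probability at least $1-\delta$,*
$$R\le e^{-(1-\varepsilon_{S'})\rho(S',T)}+2\sigma\sqrt{2\log(4k/\delta)/(S'T)}.$$
*(ii) Let $\mathcal C$ be finite-dimensional, $g\sim\mathcal{GP}(0,k_{\rm SE})$ and $k=\lceil\min\{\sqrt S,\log N\}\rceil$. For large $S$,*
$$\mathbb ER\le\exp\big(-S^{1/(2c)}\big)+N^{-1/2+o(1)}.$$

## 5 Conclusion

We have shown that the optimal regret of subspace search under the SE model is governed by the degree of a hypersurface through general flats, and that random flats attain it.

The results concern the SE kernel and do not extend Eq. (1) to a better rate for arbitrary twice differentiable covariances. Optimality is in the minimax sense, and for GP draws we claim only upper bounds. The analysis is asymptotic: the $o(1)$ terms decay slowly, and we do not count the cost of maximising the surrogate. The leading constant of $\alpha$ is evaluated here only for lines and hyperplanes.

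## A Appendix

### A.1 Polynomial Inequalities

Let $n\ge1$, let $p,q\in\mathcal P_n^r$ be non-zero, and let $Q\subset\mathbb R^r$ be a cube.

The Remez inequality of Brudnyi and Ganzburg (1973) states that $\sup_Q|p|\le(4r|Q|/|A|)^n\sup_A|p|$ for every $A\subset Q$ of positive measure. So for $x$ uniform in $Q$ and $0<\gamma<1$,
$$\mathbb P\big(|p(x)|<(\gamma/4r)^n\textstyle\sup_Q|p|\big)\le\gamma.\tag{4}$$
Let $tQ$ be the concentric dilate of $Q$ by $t\ge1$. Chebyshev's growth bound on lines through the centre gives
$$\textstyle\sup_{tQ}|p|\le(2t)^n\sup_Q|p|.\tag{5}$$
For fixed $r$ and $Q$, and the equispaced grid $G_n\subset Q$ with $n+1$ points per side,
$$C^{-n}\|p\|\le\max_{G_n}|p|\le\sup_Q|p|\le C^n\|p\|,\qquad C^{-n}\le\frac{\|pq\|}{\|p\|\|q\|}\le C^n.\tag{6}$$
The first inequality follows by interpolating in each variable, since the equispaced Lagrange polynomials on $[0,1]$ have absolute coefficient sum at most $(4e)^n$. The lower bound for products (Gelfond's inequality) follows from Eq. (4) with $\gamma=1/3$, which gives a point where both factors are large. The remaining bounds are immediate.

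### A.2 Proof of Proposition 1

Monotonicity is clear, and multiplying polynomials gives subadditivity.

Choose $\binom{n+j}j$ points of $\mathbb R^j$ on which no non-zero element of $\mathcal P_n^j$ vanishes identically. No non-zero element of $\mathcal P_n^r$ vanishes on all the parallel flats above these points. Hence $\alpha_r(s)>n$ when $s\ge\binom{n+j}j$. Taking $n=\alpha_r(s)$ gives $s<\binom{n+j}j\le(n+j)^j/j!$, which is the lower bound.

The map $E(\omega)$ has a non-zero kernel whenever $\binom{n+r}r>s\binom{n+d}d$. The ratio of these two binomial coefficients exceeds $d!\,n^j/r!$, which gives the upper bound. For $j=1$, a product of $s$ affine functions matches the lower bound.

For lines we use the theorem of Hartshorne and Hirschowitz (1982): if $r\ge3$, the forms of degree $n$ vanishing on $s$ general lines of complex projective $r$-space form a space of dimension $\max\{0,\binom{n+r}r-s(n+1)\}$. When this is zero, some full-column minor of $E(\omega)$ is a non-zero polynomial, and so is non-zero at a real $\omega$. Therefore
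$$\alpha_r(s)=\min\Big\{n:\tbinom{n+r}r>s(n+1)\Big\}\sim(r!\,s)^{1/(r-1)}.\qquad\blacksquare$$

### A.3 Proof of Proposition 2

We begin with an interval version of the classical fact that a non-zero integer polynomial has Mahler measure at least one.

**Lemma 1:** *Let $\Delta$ be a non-zero integer polynomial of total degree at most $k$, in any number of independent variables uniform on $[0,1]$. Then $\mathbb E\log|\Delta|\ge-2k$.*

**Proof:** For uniform $U$ and $z\in\mathbb C$ we have $\mathbb P(|U-z|\le t)\le2t$, so $\mathbb E\log|U-z|\ge-1-\log2>-2$. Let $\Delta$ have degree $j$ in its first variable, with leading coefficient $\Delta_1$. Factorising in that variable gives $\mathbb E\log|\Delta|\ge\mathbb E\log|\Delta_1|-2j$. Now $\Delta_1$ is a non-zero integer polynomial of degree at most $k-j$ in fewer variables. Induction ends at a non-zero integer, whose absolute value is at least one. ■

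Let $M=\dim\mathcal P_n^r$, and let $\sigma_1,\dots,\sigma_M$ be the singular values of $E=E(\omega)$. A monomial restricts on each flat to a polynomial with absolute coefficient sum at most $(d+1)^n$. Hence
$$\sigma_i\le U:=\sqrt{sM}\,(d+1)^n\le C^n.$$
Since $n<\alpha_r(s)$, some $M\times M$ minor $\Delta$ of $E$ is a non-zero integer polynomial of degree at most $nM$. Cauchy–Binet gives $\prod_i\sigma_i\ge|\Delta|$. The sum $Y=\sum_i\log(U/\sigma_i)$ has non-negative terms, and Lemma 1 gives $\mathbb EY\le CnM$. By Markov's inequality, $Y\le CnM/\eta$ with probability at least $1-\eta$.

Work on this event. Put $k=\lceil\eta n\rceil$ and take $p\in\mathcal P^r_{n-k}$ with $\|p\|=1$. The subspace $p\,\mathcal P_k^r\subset\mathcal P_n^r$ has dimension $M_k=\binom{k+r}r\ge\eta^rM$. Restriction respects products, so Eq. (6) gives, for $q\in\mathcal P_k^r$,
$$\|E(pq)\|\le C^n\|Ep\|\,\|q\|\le C_1^n\|Ep\|\,\|pq\|.$$
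By the min–max principle, at least $M_k$ singular values are at most $C_1^n\|Ep\|$. Thus
$$M_k\log\frac{U}{C_1^n\|Ep\|}\le Y\le\frac{CnM}{\eta},$$
and so $\|Ep\|\ge\exp(-Cn/\eta^{r+1})$. Finally, Eq. (6) on each flat bounds $\|Ep\|$ by $C^n$ times the largest value of $|p|$ at a node. ■

### A.4 Proof of Theorem 1

**Lemma 2:** *With probability $1-o(1)$, $\Omega_0\subset\{PK(\lambda):\lambda\in\Lambda\}$.*

**Proof:** Almost surely, an infinite independent sequence from $\pi$ is dense in $\mathcal C$. If $\mathcal C$ is finite-dimensional, finitely many terms, including $K_0$, form an affine basis of its affine hull. The coordinates of $\mathcal C$ in this basis are bounded. Otherwise, the interiors of $\operatorname{conv}(PK_0,\dots,PK_D)$ increase to $\operatorname{int}\Omega$, and so eventually contain the compact set $\Omega_0$. In both cases the inclusion holds almost surely for all large $D$. ■

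**Degrees.** Write $\mu_k=k^{-k/2}$. By definition, $n_1\log n_1=(1-o(1))\log N$. If $1\le r\le m$, Proposition 1 gives $\alpha_r(S_2)\ge(1-o(1))\alpha$. For $r=m$ this uses subadditivity and $\alpha_m(\lfloor S/D\rfloor)=o(\alpha)$. For $r<m$ it follows from the growth rates. Consequently
$$\sqrt{\log S}\le n\le n_1\le\log N,\qquad n\log n\ge(2-o(1))\rho,\tag{7}$$
and $s\le\min\{S_2,(n+1)^r\}$. In particular,
$$\rho\le2^n,\qquad\log D=o(\sqrt{\log n}),\qquad\eta^{-m-1}=o(\log n).$$
The same estimates hold for $n_1$, whatever the value of $r$.

**Approximation.** Let $F_k(\lambda)$ be the Taylor polynomial of $g$ of degree $k$ at the origin, evaluated at $PK(\lambda)$. On $\mathbb B=[-D^2,D^2]^D$ we have $\|PK(\lambda)\|\le CD^3$. By Eq. (3) and Cauchy's estimate on a circle of radius $\sqrt k$, the homogeneous Taylor term of degree $j$ is at most $\rho e^{ak}(CD^3/\sqrt k)^j$ in absolute value. Summing over $j>k$ gives, for $k\ge\frac12\sqrt{\log S}$ and large $S$,
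$$\sup_{\mathbb B}|F-F_k|\le\rho\,(CD^3)^k\mu_k.\tag{8}$$

**Noise.** Put $k=n_1$ in Step 3, and $k=n$ in Step 7 when $r\le m$. The step has $k^{O(1)}$ nodes, each evaluated at least $N/k^{O(1)}$ times, and $N^{-1/2}\le\mu_k$. By Chebyshev's inequality and a union bound, all its averaging errors are at most $2^k\mu_k$ with probability $1-o(1)$. We work on these events.

**Lemma 3:** *With probability $1-o(1)$, we have $r\le m$ and*
$$\sup_{\lambda\in[-D,D]^D}|F(\lambda)-F(\iota W\lambda)|\le N^{-1/2+o(1)},$$
*where $\iota W=0$ if $r=0$.*

**Proof:** The space $\mathcal U=\{v\cdot\nabla F_{n_1}:v\in\mathbb R^D\}$ has dimension $k\le m$, because $F_{n_1}$ factors through an affine map to $\mathbb R^m$. So the matrix $\Gamma_{ji}=\partial_iF_{n_1}(\xi_j)$ has rank at most $m$. Interpolation in Step 3 is exact for $F_{n_1}$. Eqs. (6) and (8) therefore give
$$\|\hat\Gamma-\Gamma\|_{\rm op}\le D^{O(n_1)}\mu_{n_1}\le\tau.$$
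It follows that $r\le m$, and that $\|\Gamma v\|\le2\tau\|v\|$ for $v\in\ker V$.

Condition on $K_0,\dots,K_D$. We claim that, with probability at least $1-1/D$,
$$\sup_{\mathbb B}|u|\le D^{O(n_1)}\max_j|u(\xi_j)|\qquad\text{for all }u\in\mathcal U.\tag{9}$$
This is trivial if $k=0$. Otherwise take a basis $u_1,\dots,u_k$ and put $\Delta(y_1,\dots,y_k)=\det(u_i(y_j))$. This is a non-zero polynomial of degree at most $kn_1$ in $kD$ variables. By Eq. (4), with probability at least $1-1/D$,
$$|\Delta(\xi_1,\dots,\xi_k)|\ge(4kD^2)^{-kn_1}\sup_{Q_D^k}|\Delta|.$$
By Cramer's rule, the Lagrange basis of $\mathcal U$ at $\xi_1,\dots,\xi_k$ is then bounded by $(4kD^2)^{kn_1}$ on $Q_D$. Since $\mathbb B\subset5D^3Q_D$, Eq. (5) proves the claim.

By Cramer's rule and the choice of $J$, all entries of $W$ lie in $[-1,1]$. For $\lambda\in[-D,D]^D$ we thus have $\iota W\lambda\in\mathbb B$. The vector $v=\lambda-\iota W\lambda$ lies in $\ker V$ and has norm at most $D^{O(1)}$. Integrate $v\cdot\nabla F_{n_1}$ along the segment from $\iota W\lambda$ to $\lambda$, and apply Eqs. (8) and (9). This bounds the difference by $D^{O(n_1)}\tau=N^{-1/2+o(1)}$. ■

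If $r=0$, Lemmas 2 and 3 prove the theorem. Otherwise put $p^\circ(x)=F_{n'}(\iota x/\nu)\in\mathcal P^r_{n'}$. The data of Step 7 differ from the node values of $p^\circ$ by a vector of Euclidean norm at most $D^{O(n)}\mu_{n'}$. Least squares is an orthogonal projection, so the node values of $\hat p-p^\circ$ obey the same bound. By Proposition 2, with probability $1-o(1)$,
$$\|\hat p-p^\circ\|\le e^{Cn/\eta^{m+1}}D^{O(n)}\mu_{n'}=e^{-(\frac12-o(1))n\log n}.$$
Evaluation at $\nu W\lambda$, for $\lambda\in[-D,D]^D$, costs another factor $D^{O(n)}$. Also $p^\circ(\nu W\lambda)=F_{n'}(\iota W\lambda)$. Combining Eqs. (7) and (8) with Lemma 3 gives
$$\sup_{[-D,D]^D}|\hat F-F|\le e^{-(\frac12-o(1))n\log n}+N^{-1/2+o(1)}\le e^{-(1-o(1))\rho}.$$
By Lemma 2, $\max_\Lambda F=\max_{\mathcal C}f$, so the regret is at most twice this error. All estimates are uniform in $T$ and $g$. ■

### A.5 Proof of Theorem 2

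A polynomial that vanishes on the searched flats depends on those flats, so it cannot be fixed in advance against a randomised algorithm. We instead fix many candidate maximisers, raise one of them, and hide the change under a random polynomial.

Fix $0<\gamma<(1-\delta)/5$ and a closed cube $Q\subset\operatorname{int}\Omega_0$. In this section put
$$n=\alpha,\qquad L=\lceil n^{m-1/2}\rceil,\qquad k=\lceil mL^{1/m}\rceil.$$
Proposition 1 gives $S=O(n^{m-1})$. Hence $S\log n=o(L)$ and $k\log n=o(n)$.

For $S$ flats in $\mathbb R^m$ with parameter $\omega$, the space $I_\omega=\ker E(\omega)\subset\mathcal P_n^m$ is non-zero. Define
$$\chi_\omega(z)=\max\{p(z)^2:p\in I_\omega,\ \|p\|=1\},\qquad A_\omega=\{z\in Q:\chi_\omega(z)<C_0^{-2n}\}.$$
By Eqs. (4) and (6), we can fix $C_0$ so that $|A_\omega|\le\gamma|Q|$ for every $\omega$.

**Lemma 4:** *For large $n$, there are $z_1,\dots,z_L\in Q$ such that (a) every $A_\omega$ contains at most $2\gamma L$ of them, and (b) there are $q_i\in\mathcal P_k^m$ with $q_i(z_j)=\mathbf 1\{i=j\}$ and $\|q_i\|\le2^n$.*

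**Proof:** Draw the points independently and uniformly from $Q$. We use two standard results.

- Any $\ell\ge v$ polynomials of degree at most $e$ on $\mathbb R^v$ realise at most $(Ce\ell/v)^v$ sign vectors, where $C$ is absolute (Warren, 1968; Goldberg and Jerrum, 1995).
- Suppose a family of sets has at most $\mathcal M$ traces on any $2L$ points, and $L\ge2/\gamma^2$. Then its empirical frequencies on $L$ independent points are all within $\gamma$ of their means, except with probability $4\mathcal Me^{-\gamma^2L/8}$ (Vapnik and Chervonenkis, 1971).

Let $M=\dim\mathcal P_n^m$ and $G=E(\omega)^\top E(\omega)$. Let $b_j(\omega)$ be the coefficient of $t^j$ in $\det(tI+G)$, and let $H_j(\omega)$ be the coefficient of $t^{j-1}$ in the adjugate of $tI+G$. If $\dim I_\omega=j$, diagonalising $G$ shows that $b_j>0$ and that $H_j/b_j$ is the orthogonal projection onto $I_\omega$. With $\Phi(z)$ the vector of monomials, a point $z\in Q$ then lies in $A_\omega$ exactly when
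$$\Phi(z)^\top H_j(\omega)\Phi(z)-C_0^{-2n}b_j(\omega)<0.$$
The left side is a polynomial of degree at most $2nM$ in the $v=S(d+1)m$ entries of $\omega$. Summing over $j\le M$, the sets $A_\omega$ have at most
$$M(CnML)^v=e^{O(S\log n)}=e^{o(L)}$$
traces on $2L$ points. So (a) holds with probability $1-o(1)$.

For (b), note that $\dim\mathcal P_k^m\ge(k/m)^m\ge L$. Choose a unit polynomial $\tilde q_i\in\mathcal P_k^m$ that vanishes at all $z_j$ with $j\ne i$ and depends only on those points. Apply Eq. (4) with failure probability $1/(2L)$, together with Eq. (6). With probability at least $1/2$, we get $|\tilde q_i(z_i)|\ge(CL)^{-k}\ge2^{-n}$ for every $i$. Put $q_i=\tilde q_i/\tilde q_i(z_i)$. Both properties thus hold with positive probability. ■

**Lemma 5:** *A deterministic procedure adaptively observes a bounded number of inner products with a finite-dimensional vector $\zeta$. Let $\Pi$ be the orthogonal projection onto the span of the vectors it uses, and let $\mathbb P_b$ denote probability under $\zeta\sim\mathcal N(b,I)$. Suppose that an event $\mathcal E$ is determined by the observations, and that $\|\Pi b\|\le\gamma\le1$ on $\mathcal E$. Then $\mathbb P_b(\mathcal E)\ge\mathbb P_0(\mathcal E)-2\gamma$.*

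**Proof:** By Gram–Schmidt, we may assume that the observations are $y_t=\langle v_t,\zeta\rangle$, with orthonormal $v_t$ determined by the past. Given the past, $y_t\sim\mathcal N(b_t,1)$ under $\mathbb P_b$, where $b_t=\langle v_t,b\rangle$. The likelihood ratio of the observations is $\exp(\sum b_ty_t-\frac12\sum b_t^2)$, and $\sum b_t^2=\|\Pi b\|^2$. The stopped martingale
$$Z=\sum_tb_ty_t\,\mathbf 1\Big\{\sum_{j\le t}b_j^2\le\gamma^2\Big\}$$
has $\mathbb E_0Z^2\le\gamma^2$. On $\mathcal E$ the likelihood ratio is at least $1+Z-\gamma^2/2$. Integrating over $\mathcal E$ proves the lemma. ■

**The hard objectives.** Fix the points and polynomials of Lemma 4, and put $\bar n=n+2k+1$. Let $\mathcal V\subset\mathcal P^m_{\bar n}$ consist of the polynomials whose value and gradient vanish at every $z_j$. Define
$$\phi_i=q_i^2\big(1-2\nabla q_i(z_i)\cdot(x-z_i)\big),\qquad \Psi=\Big(1-\sum_jq_j\Big)^2+\sum_jq_j^2\|x-z_j\|^2.$$
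These lie in $\mathcal P^m_{\bar n}$ and have norm at most $C^n$. They satisfy $\phi_i(z_j)=\mathbf 1\{i=j\}$, $\nabla\phi_i(z_j)=0$ and $\Psi(z_j)=0$. At any $x$, either $|\sum q_j|\le\frac12$ or $\sum q_j^2\ge1/(4L)$. Hence, once $L\ge\operatorname{diam}(\Omega)^2$,
$$\Psi(x)\ge\frac1{4L}\min_j\|x-z_j\|^2\qquad(x\in\Omega).\tag{10}$$

If $z_i\notin A_\omega$, there is $p\in I_\omega$ with $p(z_i)=1$ and $\|p\|\le C_0^n$. The polynomial
$$\psi_{i,\omega}=p\,q_i^2\big(1-(\nabla p(z_i)+2\nabla q_i(z_i))\cdot(x-z_i)\big)$$
vanishes on all $S$ flats. It has the same value and gradient as $\phi_i$ at every $z_j$. So for a constant $C_1\ge2$,
$$\phi_i-\psi_{i,\omega}\in\mathcal V,\qquad\|\phi_i-\psi_{i,\omega}\|\le C_1^n.\tag{11}$$

Put $\epsilon=\gamma n^{-m}C_1^{-n}$. For $\zeta=(u,\theta)$ in the Euclidean space $\mathcal V\oplus\mathbb R^L$, let
$$p_\zeta=u+\epsilon\sum_j\theta_j\phi_j.$$
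Choose $C_2$ so that the Hessian of $p_\zeta$ has norm at most $C_2^n$ on $\Omega$ whenever $\|\zeta\|\le2n^m$. Set
$$h_\zeta=p_\zeta-4L(C_2^n+1)\Psi,\qquad g_\zeta=\kappa\,w\,h_\zeta,\qquad\kappa=C_3^{-n}(\bar n!)^{-1/2}.$$
By Eq. (2), we can fix $C_3$ so that $\|g_\zeta\|_{\rm SE}\le B$ whenever $\|\zeta\|\le2n^m$. For such $\zeta$, and any $x\in\Omega$ with nearest candidate $z_j$, Taylor's theorem and Eq. (10) give
$$h_\zeta(x)\le\epsilon\theta_j-\|x-z_j\|^2,\qquad h_\zeta(z_j)=\epsilon\theta_j.\tag{12}$$

Let $b^{(i)}=(0,n^m\mathbf e_i)$ and $\mathcal G_i=\{\zeta:\|\zeta-b^{(i)}\|\le n^{3m/4}\}$. The dimension of $\mathcal V\oplus\mathbb R^L$ is $O(n^m)$, so $\mathbb P_{b^{(i)}}(\mathcal G_i)\to1$. On $\mathcal G_i$ we have $\theta_i\ge n^m/2$, and $|\theta_j|\le n^{3m/4}$ for $j\neq i$. By Eq. (12), $g_\zeta(z_i)>0$, and $g_\zeta$ is positive on $\Omega$ only within distance $o(1)$ of $Q$. Hence $g_\zeta\in\mathcal F$.

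Let $\hat\jmath$ be the index of the candidate nearest to $P\hat K$. If $\zeta\in\mathcal G_i$ and $\hat\jmath\ne i$, then
$$R\ge\kappa\epsilon\Big(\tfrac12n^m\min_Qw-n^{3m/4}\Big)\ge\kappa\epsilon\ge e^{-\frac12n\log n-Cn}.\tag{13}$$
The last step uses $\log\bar n!\le n\log n+O(n)$, which follows from $k\log n=o(n)$.

**The raised candidate cannot be identified.** Reveal $f$ exactly on each chosen flat. The algorithm can then simulate its own noisy observations. Condition on all its internal randomness. The flats project under $P$ to flats of $\mathbb R^m$, with some parameter $\omega$. The observations are equivalent to the coefficients of $p_\zeta$ restricted to these flats, and these are linear in $\zeta$.

Suppose that $z_i\notin A_\omega$. The vector $(\epsilon(\psi_{i,\omega}-\phi_i),\mathbf e_i)$ represents the polynomial $\epsilon\psi_{i,\omega}$, which vanishes on the flats. So $\Pi$ annihilates this vector, and Eq. (11) gives
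$$\|\Pi b^{(i)}\|\le n^m\epsilon\,C_1^n=\gamma.$$
Lemma 5 therefore applies to $\mathcal E_i=\{z_i\notin A_\omega,\ \hat\jmath\ne i\}$. By Lemma 4(a), at least $(1-2\gamma)L-1$ of these events occur in every run. Thus
$$\frac1L\sum_i\mathbb P_{b^{(i)}}(\hat\jmath\ne i)\ge\frac1L\sum_i\mathbb P_0(\mathcal E_i)-2\gamma\ge1-4\gamma-\frac1L.$$
Now average over the internal randomness. For large $n$, there are an index $i$ and a fixed $\zeta\in\mathcal G_i$ for which $\hat\jmath\ne i$ with probability at least $1-5\gamma>\delta$. Eq. (13) gives the first bound.

**The noise term.** This is the usual change-of-measure argument. Fix more than $1/\gamma$ disjoint balls in $Q$, with centres $x_i$ and common radius $t$. Put
$$g_i(x)=c_0N^{-1/2}w(x)(t^2-\|x-x_i\|^2).$$
For small $c_0$, each $g_i$ lies in $\mathcal F$. The Kullback–Leibler divergence between the laws of a run under $0$ and under $g_i$ is at most $N\sup_\Omega g_i^2/(2\sigma^2)$, which is at most $2\gamma^2$ for small $c_0$.

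Under the zero objective, some ball $i$ contains $P\hat K$ with probability at most $\gamma$. By Pinsker's inequality, under $g_i$ the output misses this ball with probability at least $1-2\gamma>\delta$. Its regret is then at least $g_i(x_i)\ge C^{-1}N^{-1/2}$. Choosing the harder of the two constructions completes the proof. ■

### A.6 Proof of Proposition 3

We adapt the standard hidden-peak argument (see, for example, Bull, 2011). Let $x_0$ be the projection of the initial incumbent. Choose a closed cube $Q\subset\operatorname{int}\Omega_0$ that avoids $x_0$. For $z\in Q$ put
$$g_z(x)=c_0\,w(x)\|x-x_0\|^2\big(t^2-\|x-z\|^2\big).$$
By Eq. (2), $g_z\in\mathcal F$ for a small constant $c_0$ and all small $t$. While the projected flats miss the ball $B(z,t)$, every search returns the initial incumbent and the value zero.

Fix the method's randomness and consider the $S$ flats it chooses on receiving these answers. The $t$-neighbourhoods of their projections cover at most a fraction $CSt^c$ of $Q$. Take $t=(2CS)^{-1/c}$ and average over $z$ and the randomness. For some $z$, the incumbent never moves with probability at least $1/2$. The regret is then at least $g_z(z)\ge C^{-1}t^2$. ■

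### A.7 Proof of Corollary 2

Write $\rho'=\rho(S',T)$. Given an admissible $g$ with $X\le\rho'$, the probability that all copies violate the bound of Theorem 1 is at most $\varepsilon_{S'}^k$. This is at most $e^{-4k}$ for large $S'$. The final selection loses at most twice the largest of $k$ Gaussian errors of variance $\sigma^2/(S'T)$. A union bound gives (i).

In (ii), every $g$ is admissible, $S'\ge\sqrt S/3$ and $S'T=N^{1-o(1)}$. Section 2.2 gives $\mathbb P(X>\rho')\le e^{-4\rho'}$ for large $S$, and Eq. (3) gives $R\le CX$ always. By Cauchy–Schwarz, the two failure events contribute at most $C(e^{-2k}+e^{-2\rho'})$ to $\mathbb ER$. Hence
$$\mathbb ER\le e^{-(1-o(1))\rho'}+Ce^{-2k}+2\sigma\sqrt{k/(S'T)}.$$
Finally, $e^{-2k}\le e^{-2\sqrt S}+N^{-2}$, and Proposition 1 gives $\alpha_m(S')\log\alpha_m(S')/S^{1/(2c)}\to\infty$. This proves (ii). ■
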